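# SPEED VERSUS ATTAINABLE ACCURACY IN DERIVATIVE-FREE UNIVARIATE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**—A smooth, strongly convex function of one variable, with known bounds on its derivatives, is minimized from values that contain a bounded error of unknown size $\epsilon$. For each convergence order below that of successive polynomial interpolation, the best exponent $\theta$ in the attainable accuracy $\epsilon^\theta$ is determined. It decreases as the order increases. When the errors form a fixed function of the argument, it is strictly larger for randomized schemes than for deterministic ones.

## 1. INTRODUCTION

This paper determines how much accuracy a derivative-free minimization scheme must give up in order to converge quickly. The question comes from Ghosh and Hager [1], whose scheme converges quadratically with two evaluations per iteration. They make two observations about rounding errors. First, Brent's scheme [2] must be supplied with a tolerance, and it behaves poorly if the tolerance is too small. Second, they argue heuristically that when function values have errors of size $\epsilon$, the best accuracy is $\sqrt\epsilon$, and that only iterations of order at least two reach it.

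We show that if derivative bounds are known but $\epsilon$ is not, then accuracy better than $\sqrt\epsilon$ is possible, and a higher order makes the accuracy *worse*. More precisely, suppose that $1\le f''\le M$ and $|f^{(s)}|\le M$, where $s\ge3$ and $M$ are known, and that the minimizer lies in $[-1,1]$. We say that a scheme has order $\lambda$ and accuracy $\theta$ if its error after $n$ evaluations is at most
$$q\,(r^{-\lambda^n}+\epsilon^\theta),$$
where $q$ and $r>1$ are independent of $n$ and $\epsilon$. Let $\lambda_s$ be the positive root of $\lambda^s=1+\lambda+\dots+\lambda^{s-2}$. This is the order of successive interpolation at $s$ points [3]. We have $\lambda_3\approx1.325$ and $\lambda_4\approx1.466$, and $\lambda_s$ increases to $(1+\sqrt5)/2$.

For $1<\lambda<\lambda_s$, we prove that the best accuracy of a deterministic scheme of order $\lambda$ is
$$\theta_D=\frac{\lambda^{s-1}-1}{\lambda^s-1}.$$
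For randomized schemes, with success measured in probability and with the erroneous function fixed in advance, the supremum of the accuracies is
$$\theta_R=\frac{s-1}{s-1+\lambda}.$$
A scheme that is told $\epsilon$ attains $1-1/s$ at each of these orders, and
$$\tfrac12<\theta_D<\theta_R<1-1/s.$$
The lower bounds apply to all adaptive schemes and allow $q$ and $r$ to depend on $f$. For a class of analytic functions, the deterministic bound becomes $\lambda\theta\le1$.

Ref. [1] concerns $s=4$ and $\lambda=\sqrt2$. There, no deterministic scheme with two evaluations per iteration, serial or parallel, can combine quadratic convergence with an accuracy exponent above $(2\sqrt2-1)/3\approx0.609$. A serial scheme attains this value.

Let us relate these results to earlier work. The theory of convergence orders [2–4] assumes exact values. The accuracy $\epsilon^{1-1/s}$ is classical in numerical differentiation, and Shi, Xie, Xuan and Nocedal [5] give a rule for choosing the difference interval when the noise level is known. Lepski's balancing principle [6], applied to differentiation by Lu and Pereverzev [7], adapts to an unknown parameter by comparing estimates from many step sizes. A superlinearly convergent scheme visits very few step sizes, and this is the source of the loss. Moré and Wild [8] estimate the noise level from a difference table, but the errors in our deterministic lower bound are invisible in such a table. Recent results on bounded errors, such as Ref. [9], concern call counts and admissible noise levels in many variables. We know of no earlier theorem that trades the order against the accuracy.

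Several tools are borrowed. The deterministic lower bound uses perturbations that vanish at sample points, as in Ref. [4]. The last stage of the randomized scheme is a form of Lepski's principle. The analysis of that scheme uses Córdoba's argument for overlapping tubes [10] and resembles low-degree testing [11].

## 2. THE ERROR MODEL AND THE FUNDAMENTAL ESTIMATES

Fix an integer $s\ge3$ and a number $M>1$. Let $F_s$ be the set of $f\in C^s(\mathbb R)$ with $1\le f''\le M$ and $|f^{(s)}|\le M$ whose minimizer $\alpha$ lies in $[-1,1]$. For $f\in F_s$,
$$|t-\alpha|\le|f'(t)|\le M|t-\alpha|. \tag{1}$$

A scheme knows $s$ and $M$. It adaptively evaluates a Borel function $\tilde f$ with $\sup|\tilde f-f|\le\epsilon$, and it reports a point $y_n$ after $n$ evaluations. It is not told $\epsilon$. All other arithmetic is exact.

Let $\lambda>1$ and $0<\theta\le1$. A deterministic scheme has *order $\lambda$ and accuracy $\theta$* on a class of functions if, for each $f$ in the class, there are $q$ and $r>1$ such that
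$$|y_n-\alpha|\le q\,(r^{-\lambda^n}+\epsilon^\theta) \tag{2}$$
for all $n$, all $\epsilon\ge0$ and all such $\tilde f$. For a randomized scheme, we require that for each $f$ and each $\eta>0$ there be $q$ and $r>1$ such that, for all $n$, $\epsilon$ and $\tilde f$, inequality (2) holds with probability at least $1-\eta$. The function $\tilde f$ does not depend on the random choices.

Define
$$\gamma=\gamma(\lambda)=\lambda^{-1}+\dots+\lambda^{-(s-1)}.$$
Then $\theta_D=\gamma/(1+\gamma)$, and $\lambda<\lambda_s$ is equivalent to $\gamma>\lambda$. In Sections 2–4 we assume $1<\lambda<\lambda_s$, so that $\theta_D>1/2$. For a small constant $h>0$, put
$$h_j=h^{\lambda^j},\qquad R_j=h_j^\gamma=h_{j-1}h_{j-2}\cdots h_{j-s+1}.$$
We take $h$ small enough that $h_{j+1}\le h_j/6$. A *center* $c_j$ determines three intervals:
$$I_j=c_j+h_j[3,4],\qquad J_j=c_j+h_j[-2,2],\qquad N_j=c_j+h_j[-5,5].$$
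A list of centers is *nested* if $N_{i+1}\subset J_i$ for each $i$. If the centers are nested and $x_i\in I_i$, then
$$h_i\le|t-x_i|\le6h_i\quad\text{for } t\in N_j,\ j>i. \tag{3}$$
Let $P_j$ be the polynomial of degree less than $s$ that interpolates $\tilde f$ at $x_{j-s+1},\dots,x_j$. Square brackets denote divided differences, and $C$ denotes a generic constant. In Lemmas 1 and 2 the constants depend only on $s$ and $M$.

**Lemma 1**

*For nested centers and $t\in N_j$,*
$$|P_j'(t)-f'(t)|\le C\Big(R_j+\frac{\epsilon}{h_{j-1}}\Big),\qquad |P_j''(t)-f''(t)|\le \frac{C}{h_{j-1}}\Big(R_j+\frac{\epsilon}{h_{j-2}}\Big). \tag{4}$$
*For $j>s$,*
$$|\tilde f[x_{j-s},\dots,x_j]|\le \frac{M}{s!}+\frac{C\epsilon}{h_{j-1}R_{j-1}}. \tag{5}$$
*If the left side of (5) is at most $M$, then $|P_j'-P_{j-1}'|\le CR_{j-1}$ on $N_j$.*

*Proof.* By linearity, we may treat $f$ and $e=\tilde f-f$ separately. Let $P$ interpolate $f$. By Rolle's theorem, $(f-P)'$ has distinct zeros, one in each of $N_{j-s+1},\dots,N_{j-1}$. Likewise $(f-P)''$ has distinct zeros, one in each of $N_{j-s+1},\dots,N_{j-2}$. The interpolation error formula, applied to $f'$ and to $f''$, gives the terms of (4) that contain $R_j$.

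By (3) and the explicit formula for a divided difference,
$$|e[x_{j-l},\dots,x_j]|\le \frac{C\epsilon}{h_{j-l}\cdots h_{j-1}},\qquad 1\le l\le s.$$
This gives (5). In Newton's form of the interpolant of $e$, this divided difference multiplies $\prod_{i=j-l+1}^j(t-x_i)$. On $N_j$, the first derivative of this product is at most $Ch_{j-l+1}\cdots h_{j-1}$. The second derivative vanishes for $l=1$ and is at most $Ch_{j-l+1}\cdots h_{j-2}$ for $l\ge2$. These bounds give the terms of (4) that contain $\epsilon$.

The last assertion follows by differentiating the identity
$$P_j(t)-P_{j-1}(t)=\tilde f[x_{j-s},\dots,x_j]\,(x_j-x_{j-s})\prod_{i=j-s+1}^{j-1}(t-x_i).\qquad\square$$

We also need an estimate that uses a single scale. Let $S$ interpolate $\tilde f$ at $s$ equally spaced points from $z-\rho$ to $z+\rho$. Let $Y(z,\rho)$ be the leftmost minimizer of $|S'|$ on $[z-\rho,z+\rho]$.

**Lemma 2**

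*There is a constant $K$ such that $|Y(z,\rho)-\alpha|\le K\rho^{s-1}$ whenever $|z-\alpha|\le\rho$ and $\epsilon\le\rho^s$.*

*Proof.* The interpolation error formula and scaling give $|S'-f'|\le C(\rho^{s-1}+\epsilon/\rho)\le K\rho^{s-1}/2$ on the interval. Hence $|f'(Y)|\le|S'(\alpha)|+K\rho^{s-1}/2\le K\rho^{s-1}$, and (1) applies. $\square$

## 3. IMPLEMENTATION

The first scheme samples at the prescribed distances $h_j$ from its current estimate. It stops when the data are no longer consistent with a function in $F_s$. The numbers $U_j\in[3,4]$ are parameters, and a deterministic scheme may take $U_j=3$.

**Algorithm 1**

1. *Initialization.* Evaluate $\tilde f$ on a grid in $[-1,1]$ whose mesh is at most $h_s/\sqrt{32M}$. Let $z_0$ be a grid point of least value, and set $j=1$.

2. *Sampling.* Let $c_j$ be the integer multiple of $h_j$ nearest to $z_{j-1}$, with ties rounded up. Evaluate $\tilde f$ at $x_j=c_j+U_jh_j$. If $j<s$, set $z_j=z_0$, increase $j$, and repeat the sampling.

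3. *Tests.* Iteration $j$ is *accepted* if both of the following hold, and *rejected* otherwise.

   (T1) Either $j=s$, or $|\tilde f[x_{j-s},\dots,x_j]|\le M$.

   (T2) We have $1/2\le P_j''\le2M$ on $J_j$, and $P_j'$ has a zero $z_j$ with $|z_j-c_j|\le h_j$.

4. *Update.* After an acceptance, increase $j$ and return to the sampling. After a rejection, stop with the result $z_{j-1}$.

The scheme reports $0$ during the initialization, and afterwards it reports $z_0$ or the latest accepted $z_j$. The centers are nested, since $|c_{j+1}-c_j|\le h_j+h_{j+1}/2$.

All reports are projected onto $[-1,1]$, which does not increase their errors. Thus (2) is trivial when $\epsilon$ exceeds a positive constant, and we may assume that $\epsilon$ is small. The initialization gives $|z_0-\alpha|^2\le h_s^2/32+4\epsilon$, so $|z_0-\alpha|\le h_s/4$ for small $\epsilon$.

The second scheme has a target accuracy $\theta$ with $1/2<\theta<\theta_R$. Put $a=\lambda^{-s}$, and choose a positive integer $m$ with
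$$(s-1)\Big(\frac1s-\frac1{am}\Big)\ge\theta. \tag{6}$$

**Algorithm 2**

1. *Random descent.* Run Algorithm 1 with the $U_j$ independent and uniform on $[3,4]$. If iteration $j$ is rejected, set $z=z_{j-1}$, $H=h_j$ and $y=z$, and continue below.

2. *Balancing.* For $i=m,m-1,\dots,1$, put $\rho_i=H^{i/m}$, and project $y$ onto the interval with midpoint $Y(z,\rho_i)$ and radius $K\rho_i^{s-1}$.

3. *Safeguard.* Project $y$ onto $[z-H^a,z+H^a]$, and stop with the result $y$.

The balancing uses $sm$ evaluations, during which the scheme reports $z$.

## 4. CONVERGENCE

We first show that a rejection occurs only when the errors are significant, and then that every accepted estimate is accurate.

**Lemma 3**

*If $h$ is small enough, there is $c>0$ with the following property. For all small $\epsilon$, iteration $s$ is accepted, and a rejection at iteration $j$ implies $\epsilon>c\,h_{j-1}^{1+\gamma}$.*

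*Proof.* Choose $c\le1$ so that the right side of (5) is at most $M$ when $\epsilon\le c\,h_{j-1}R_{j-1}$. Suppose that $j\ge s$ and
$$\epsilon\le c\,h_{j-1}R_{j-1},\qquad |z_{j-1}-\alpha|\le h_j/4. \tag{7}$$
Both conditions hold at $j=s$ when $\epsilon$ is small. Test (T1) is passed. By (4), on $N_j$ we have
$$|P_j''-f''|\le Ch\le 1/2,\qquad |P_j'-f'|\le CR_{j-1}=Ch_j^{\gamma/\lambda}<h_j/4,$$
provided $h$ is small. By (1), $P_j'$ changes sign on $[\alpha-h_j/4,\alpha+h_j/4]$. Since $|c_j-\alpha|\le3h_j/4$, test (T2) is passed.

If the first condition in (7) also holds at $j+1$, then (1) and (4) give $|z_j-\alpha|\le CR_j\le h_{j+1}/4$. The first condition at any index implies it at all smaller indices, so induction completes the proof. $\square$

Fix such an $h$. For the rest of this section, constants may depend on $s$, $M$, $\lambda$ and $\theta$, but not on $f$, $\tilde f$, $\epsilon$ or $j$.

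**Lemma 4**

*If iteration $j$ is accepted and $s\le k\le j$, then*
$$|z_j-\alpha|\le|f'(z_j)-P_k'(z_j)|+CR_k\le C(R_k+\epsilon/h_{k-1}). \tag{8}$$

*Proof.* We have $P_j'(z_j)=0$. By the last assertion of Lemma 1, $|P_k'(z_j)|\le C(R_k+\dots+R_{j-1})\le CR_k$. Now apply (1) and (4). $\square$

**Theorem 1**

*For $1<\lambda<\lambda_s$ and any choice of the $U_j$, Algorithm 1 has order $\lambda$ and accuracy $\theta_D$ on $F_s$. The constants in (2) are uniform over $F_s$.*

*Proof.* Suppose that iteration $j$ is accepted. Let $k\in[s,j]$ be the largest index with $h_{k-1}\ge\epsilon^{1-\theta_D}$; it exists when $\epsilon$ is small. Then $\epsilon/h_{k-1}\le\epsilon^{\theta_D}$. Either $k=j$, or $R_k=h_k^\gamma<\epsilon^{(1-\theta_D)\gamma}=\epsilon^{\theta_D}$. By (8),
$$|z_j-\alpha|\le C(R_j+\epsilon^{\theta_D}). \tag{9}$$
While the algorithm is running, $n-j$ is bounded, so (9) has the form (2). If iteration $j$ is rejected, Lemma 3 gives $R_{j-1}\le C\epsilon^{\theta_D}$. The result therefore satisfies
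$$|z_{j-1}-\alpha|\le C\epsilon^{\theta_D}. \tag{10}$$
This proves (2) for all later $n$. $\square$

We turn to Algorithm 2. One would like to regard $x_k$ as a random check on the polynomial $P_{k+s}$. The difficulty is that the later centers depend on $x_k$, so $P_{k+s}$ may be fitted to $x_k$. We show that, as long as the tests are passed, each new center usually belongs to a short list that is fixed in advance.

Two standard inequalities are needed. We write $|E|$ for the probability, or the relative measure, of a set $E$. The first follows from Remez's inequality [12, Section 5.1]. For a nonzero polynomial $Q$ of degree less than $s$, an interval $I$, and $\tau>0$,
$$\big|\{t\in I:|Q(t)|\le\tau\max_I|Q|\}\big|\le4\tau^{1/(s-1)}. \tag{11}$$
The second states that finitely many events $E_i$ satisfy
$$\sum_i|E_i|^2\le\max_i\sum_l|E_i\cap E_l|. \tag{12}$$
To see this, let $\Sigma$ and $\Lambda$ denote the left and right sides. The mean of $\sum_i|E_i|\mathbf 1_{E_i}$ is $\Sigma$, and its mean square is at most $\Lambda\Sigma$. Hence $\Sigma^2\le\Lambda\Sigma$.

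Put $\sigma=\min\{\gamma-\lambda,\lambda-1\}>0$.

**Lemma 5**

*Let $j$ be sufficiently large, and let $h_j^{\sigma/(2s)}\le\beta\le1$. Fix $\tilde f$ and nested centers $c_{j-s+1},\dots,c_j$. Draw $U_{j-s+1},\dots,U_{j+1}$ independently and uniformly from $[3,4]$, and form $P_j$, $c_{j+1}$ and $x_{j+1}$ as in Algorithm 1. There is a nonrandom set $\mathcal L$ of at most $4\beta^{-2}$ points such that the event*

*"(T2) holds at $j$, (T1) holds at $j+1$, and $c_{j+1}\notin\mathcal L$"*

*has probability at most $C\beta^{1/2}\log(1/h_j)$.*

*Proof.* Put $g=h_{j+1}$, $w=h_j^\sigma$ and $W=wgh_j$. Then $h_jR_j+g^2\le2W$.

*The list.* Let $P$ be a polynomial of degree less than $s$ that satisfies (T2) at $j$, with critical point $z$. Its *label* is the integer $\nu$ for which $\nu g$ is the rounded value of $z$. Call $P$ *rich* if $|P-\tilde f|\le C_1W$ on a subset of $I_j$ of relative measure at least $\beta$. The constant $C_1$ is specified below. Let $\mathcal L$ consist of the points $\nu g$, where $\nu$ is the label of a rich polynomial.

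If $P$ and $\bar P$ have labels with $|\nu-\bar\nu|\ge2$, then (T2) gives
$$|(P-\bar P)'(z)|=|\bar P'(z)|\ge|z-\bar z|/2\ge|\nu-\bar\nu|\,g/4. \tag{13}$$
By equivalence of norms on polynomials, $\max_{I_j}|P-\bar P|\ge gh_j/C$. If both are rich, (11) shows that their two subsets of $I_j$ intersect in measure at most $Cw^{1/(s-1)}$. This is at most $\beta^2/2$ for large $j$. Thus, for $L$ rich polynomials with distinct labels of the same parity, (12) gives $L\beta^2\le1+L\beta^2/2$. Hence $\mathcal L$ has at most $4\beta^{-2}$ points.

*Reduction to lines.* Condition on $U_{j+1}$ and on $x_{j-s+1},\dots,x_{j-2}$. The remaining variables are $\xi=x_{j-1}$ and $\zeta=x_j$. Let $P_*$ be the interpolant of $\tilde f$, of degree less than $s-2$, at the conditioned points. Define
$$\omega(t)=\prod_{i=j-s+1}^{j-2}\frac{t-x_i}{h_i},\qquad \phi=\frac{\tilde f-P_*}{\omega}.$$
On $N_{j-1}$ we have $1\le|\omega|\le C$ and $|\omega'|\le C/h_{j-2}$. Moreover, $P_j=P_*+\omega\ell$, where $\ell$ is the affine function that agrees with $\phi$ at $\xi$ and $\zeta$.

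Call $(\xi,\zeta)$ *passing* if (T2) holds at $j$ and (T1) holds at $j+1$. For a passing pair with label $\nu$, test (T1) and (3) give $|P_j(x_{j+1})-\tilde f(x_{j+1})|\le Ch_jR_j$. Together with (T2), this yields
$$|P_j'(\nu g)|\le Cg,\qquad |P_j(\nu g)-\tilde f((\nu+U_{j+1})g)|\le CW.$$
The value of $\tilde f$ here depends only on $\nu$. Since $W/h_{j-2}\le g$, the lines of two passing pairs with the same label satisfy
$$|\ell(\nu g)-\bar\ell(\nu g)|\le CW,\qquad |\ell'-\bar\ell'|\le Cg. \tag{14}$$
Now suppose that two passing pairs share a coordinate $x$ and that $|\nu-\bar\nu|\ge2$. Their polynomials differ by $(\ell'-\bar\ell')\,\omega(t)(t-x)$. The derivative of $\omega(t)(t-x)$ is bounded on $N_{j-1}$, so (13) gives
$$|\ell'-\bar\ell'|\ge|\nu-\bar\nu|\,g/C. \tag{15}$$

*Overlaps.* Divide the passing pairs into classes $(\nu,p)$ according to the label $\nu$ and the integer $p=\lfloor\ell'/(wg)\rfloor$. By (14), there are finitely many classes. Let $A_{\nu p}\subset I_{j-1}$ and $B_{\nu p}\subset I_j$ be the two coordinate projections of a class, and let $A_\nu=\bigcup_pA_{\nu p}$. These are projections of Borel sets and are Lebesgue measurable.

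By (14), two lines with the same label differ by at most $Cgh_{j-1}$ on $I_{j-1}$. Two lines in the same class differ by at most $CW$ on $I_j$. The latter fact shows that the polynomial of any pair in class $(\nu,p)$ satisfies $|P_j-\tilde f|\le C_1W$ on $B_{\nu p}$, with $C_1$ depending only on $s$ and $M$. This is our choice of $C_1$. Consequently, a passing pair has $c_{j+1}\in\mathcal L$ whenever its class has $|B_{\nu p}|\ge\beta$.

Let $|\nu-\bar\nu|\ge2$ and $x,x'\in A_\nu\cap A_{\bar\nu}$. Take lines with these two labels from passing pairs that contain $x$. The lines agree at $x$, and at $x'$ both are within $Cgh_{j-1}$ of $\phi(x')$. By (15), $|x-x'|\le Ch_{j-1}/|\nu-\bar\nu|$. The same argument applies on $I_j$, with $CW$ in place of $Cgh_{j-1}$. Therefore
$$|A_\nu\cap A_{\bar\nu}|\le\frac{C}{|\nu-\bar\nu|},\qquad |B_{\nu p}\cap B_{\bar\nu\bar p}|\le\frac{Cw}{|\nu-\bar\nu|}. \tag{16}$$
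Finally, consider two passing pairs with the same label and the same $\xi$. Since $|\xi-\nu g|\ge h_{j-1}$, (14) shows that their slopes differ by at most $CW/h_{j-1}\le Cwg$. Hence $\sum_p|A_{\nu p}|\le C|A_\nu|$.

*The probability.* For each $\nu$, let $B_\nu$ be a set of largest measure among the $B_{\nu p}$ of measure less than $\beta$, or the empty set if there is none. The labels lie in an interval of length at most $Ch_j/g$. By (12), (16) and $w\le\beta$,
$$\sum_\nu|A_\nu|^2\le C\log(1/h_j),\qquad \sum_\nu|B_\nu|^2\le3\beta+Cw\log(1/h_j)\le C\beta\log(1/h_j).$$
The conditional probability of the event in the lemma is at most
$$\sum_\nu\sum_p|A_{\nu p}|\,|B_\nu|\le C\sum_\nu|A_\nu|\,|B_\nu|\le C\beta^{1/2}\log(1/h_j),$$
by the Cauchy–Schwarz inequality. Since $\mathcal L$ does not depend on the conditioning, the lemma follows. $\square$

For small $\epsilon>0$, let $k$ be the least index with $h_k^{s-1}\le\epsilon^{\theta_R}$. We may assume $k\ge2s$. Since $h_k=h_{k-1}^\lambda$ and $1-\theta_R=\lambda\theta_R/(s-1)$, we have
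$$h_k>\epsilon^{1-\theta_R}\ge\sqrt\epsilon,\qquad h_k^{s-1}+\epsilon/h_k\le2\epsilon^{\theta_R}. \tag{17}$$
In particular,
$$\sqrt\epsilon\le h_j^a\quad\text{for } j\le k+s. \tag{18}$$

**Lemma 6**

*There is $\kappa>0$ such that, for small $\epsilon>0$, the following holds in Algorithm 2 with probability at least $1-C\epsilon^\kappa$: every accepted iteration $j\ge k+s$ satisfies $|z_j-\alpha|\le C\epsilon^\theta$.*

*Proof.* Put $b_i=9^ib$ for $0\le i\le s$, where $b>0$ is so small that
$$s\,b_s\le\theta_R-\theta,\qquad b_s\le\frac{\sigma\theta_R}{2s(s-1)}.$$
The second condition allows the choice $\beta=\epsilon^{b_i}$ in Lemma 5 at $j=k+i$. For these indices, $\log(1/h_j)\le C\log(1/\epsilon)$.

Suppose that iteration $k$ is reached. For $k-s<j\le k$, (8) and (17) give
$$|z_{j-1}-\alpha|\le C(R_{j-1}+\epsilon/h_{j-2})\le Ch_j.$$
Hence $(c_{k-s+1},\dots,c_k)$ belongs to a nonrandom list of at most $C$ nested sequences.

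Extend this list $s$ times. At extension $i=0,\dots,s-1$, append to each sequence the points of the set $\mathcal L$ given by Lemma 5 with $j=k+i$ and $\beta=\epsilon^{b_i}$. Discard any sequence that is not nested. After $i$ extensions, the number of sequences is at most
$$C\epsilon^{-2(b_0+\dots+b_{i-1})}\le C\epsilon^{-b_i/4}.$$

Suppose that iteration $k+s$ is accepted and that the actual centers first leave the list at extension $i$. Then the event of Lemma 5 occurs for one of the listed sequences, with that sequence held fixed. By the union bound, this has probability at most $C\epsilon^{b_i/4}\log(1/\epsilon)$.

Now hold fixed a sequence $(c_{k-s+1},\dots,c_{k+s})$ from the final list. Let $T$ be the Taylor polynomial of $f$ at $c_k$ of degree $s-1$, and let $Q=P_{k+s}-T$. With the centers fixed, $Q$ depends only on $U_{k+1},\dots,U_{k+s}$, so it is independent of $x_k$. By (11),
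$$|Q(x_k)|\ge\epsilon^{sb_s}\max_{I_k}|Q| \tag{19}$$
except with probability $4\epsilon^{b_s}$. The probability that (19) fails for some listed sequence is at most $C\epsilon^{3b_s/4}$. All the exceptional events together have probability at most $C\epsilon^{b/5}$.

Suppose that none of them occurs and that iteration $k+s$ is accepted. Then (19) holds for the actual centers. Test (T1) gives $|\tilde f(x_k)-P_{k+s}(x_k)|\le Ch_k^s$, so $|Q(x_k)|\le C(h_k^s+\epsilon)$. By (19), equivalence of norms, and (17),
$$|P_{k+s}'-f'|\le|Q'|+Ch_k^{s-1}\le C\epsilon^{-sb_s}(h_k^{s-1}+\epsilon/h_k)\le C\epsilon^\theta\quad\text{on } N_k.$$
Also $R_{k+s}\le h_k^{s-1}\le\epsilon^\theta$. The first inequality in (8), with $k+s$ in place of $k$, completes the proof. $\square$

**Theorem 2**

*Let $1<\lambda<\lambda_s$ and $1/2<\theta<\theta_R$. Then Algorithm 2 has order $\lambda$ and accuracy $\theta$ on $F_s$. Moreover, there are constants $q$, $r>1$ and $\kappa>0$, uniform over $F_s$, such that (2) holds for all $n$ simultaneously with probability at least $1-q\epsilon^\kappa$.*

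*Proof.* If $\epsilon=0$, no iteration is rejected and Theorem 1 applies. Let $\epsilon>0$ be small, and work on the event of Lemma 6. An accepted iteration $j<k+s$ has error at most $Ch_j^a$, by (9) and (18). Thus every accepted iteration satisfies
$$|z_j-\alpha|\le C(h_j^a+\epsilon^\theta).$$
Until the algorithm stops, $n-j$ is bounded, so this gives (2).

It remains to bound the final error after a rejection at iteration $j$. For small $\epsilon$, Lemma 3, the inequality $1+\gamma<s$, and (10) give
$$H^s<\epsilon,\qquad |z-\alpha|\le\sqrt\epsilon.$$
If $\sqrt\epsilon>H^a$, then $j>k+s$ by (18). Lemma 6 therefore shows that
$$\sqrt\epsilon>H^a\quad\text{implies}\quad|z-\alpha|\le C\epsilon^\theta. \tag{20}$$

First suppose that $\epsilon^\theta\ge H^a$. Then (20) applies, and the safeguard keeps the result within $H^a\le\epsilon^\theta$ of $z$. The final error is at most $C\epsilon^\theta$.

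Next suppose that $\epsilon^\theta<H^a$. By (6), $s/m<a$, so $\rho_m^s<\epsilon<\rho_1^s$. Let $i$ be the largest index with $\rho_i^s\ge\epsilon$. Since $\epsilon<H^a$,
$$\rho_i=\rho_{i+1}H^{-1/m}\le\epsilon^{1/s-1/(am)}.$$
By Lemma 2, the balancing intervals with indices $i,\dots,1$ all contain $\alpha$. After the projection with index $i$, the error is at most $2K\rho_i^{s-1}\le2K\epsilon^\theta$, and the remaining balancing projections do not increase it.

If $\sqrt\epsilon\le H^a$, the safeguard interval also contains $\alpha$. Otherwise (20) applies, and the safeguard only moves $y$ toward $z$. In both cases the final error is at most $C\epsilon^\theta$.

To meet the definition for a given $\eta$, enlarge $q$ so that (2) is trivial for those $\epsilon$ at which the failure bound exceeds $\eta$. $\square$

## 5. LOWER BOUNDS

In this section $\lambda>1$ is arbitrary. We also consider the class $F_\infty$, in which the bound on $f^{(s)}$ is replaced by the requirement that $f''$ extend analytically to $|\operatorname{Im}t|<1/2$ with modulus at most $M$.

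For $F_s$, let $X$ be the Banach space of $C^s$ functions whose derivatives of orders $0,\dots,s$ are bounded. For $F_\infty$, let $X$ be the space of bounded analytic functions on $|\operatorname{Im}t|<\pi/4$ that are real on $\mathbb R$, with the supremum norm. The first step is to remove the dependence of $q$ and $r$ on $f$.

**Lemma 7**

*Suppose that a scheme has order $\lambda$ and accuracy $\theta$ on $F_s$ or $F_\infty$. If it is randomized, fix $\eta>0$. Then there are $f$, $\tau>0$, $q$ and $r>1$ such that, for every $u\in X$ with $\|u\|\le\tau$, the function $f+u$ belongs to the class and satisfies (2) with these constants. In the randomized case, (2) holds with probability at least $1-\eta$.*

*Proof.* The function $(1+M)t^2/4+u(t)$ belongs to the class for all $u$ in a small open ball $V\subset X$. Let $V_p$ be the set of $u\in V$ for which the required bound holds with $q=p$ and $r=1+1/p$. The sets $V_1,V_2,\dots$ cover $V$.

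Each $V_p$ is closed in $V$. Indeed, let $u_l\in V_p$ tend to $u\in V$. A function $\tilde f$ that has error level $\epsilon$ for $u$ has error level $\epsilon+\|u_l-u\|$ for $u_l$. The minimizers converge by (1), so the bound passes to the limit. By Baire's theorem, some $V_p$ contains a ball. $\square$

Fix this $f$, with minimizer $\alpha$, and put $E_n=r^{-\lambda^n}$. From here on, constants may depend on the scheme, but not on $n$.

Given $\|u\|\le\tau$ and $\epsilon\ge0$, let $\tilde f$ be the pointwise median of $f$, $f+u-\epsilon$ and $f+u+\epsilon$. This continuous function is within $\epsilon$ of $f+u$, and it equals $f$ wherever $|u|\le\epsilon$. Run the scheme on $f$ and on $\tilde f$, with the same random choices if there are any. If $|u|\le\epsilon$ at the first $n$ points of the run on $f$, then the two runs report the same $y_n$. If both runs also satisfy (2), then (1), applied to $f+u$, gives
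$$|u'(\alpha)|\le Mq\,(2E_n+\epsilon^\theta). \tag{21}$$

Let $\chi$ be a smooth function with $0\le\chi\le1$, $\chi(0)=1$, and $\chi(t)=0$ for $|t|\ge1$.

**Theorem 3**

*If a deterministic scheme has order $\lambda$ and accuracy $\theta$ on $F_s$, then $\theta\le\theta_D$. If it has order $\lambda$ and accuracy $\theta$ on $F_\infty$, then $\lambda\theta\le1$.*

*Proof.* Consider $F_s$, and suppose that $\theta>\theta_D$. Choose $\mu\in(1,\lambda)$ with
$$\frac{1-\theta}{\theta}\,\gamma(\mu)<1. \tag{22}$$
Run the scheme on $f$ for $n$ evaluations. Discard the points at distance at least $1$ from $\alpha$, and add $s-1$ copies of $\alpha+1$. Number the resulting points $t_1,\dots,t_N$ so that the distances $d_i=|t_i-\alpha|$ are nonincreasing. Then $N\le n+s-1$. Put $d_{N+1}=0$.

For $s-1\le k\le N$ with $d_k>0$, set $\rho=d_{k-s+2}$ and $\delta_k=d_{k-s+2}\cdots d_k$, and define
$$u_k(t)=\rho\,\chi\Big(\frac{t-\alpha}{\rho}\Big)(t-\alpha)\prod_{i=k-s+3}^{k}(t-t_i).$$
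The polynomial factor has degree $s-1$, and its zeros are within $\rho\le1$ of $\alpha$. Hence $\|u_k\|\le C$. We have $|u_k'(\alpha)|=\delta_k$. The function $u_k$ vanishes at the discarded points and at $t_1,\dots,t_k$. At the other points, $|u_k|\le2^{s-2}\delta_kd_{k+1}$. Applying (21) to a fixed multiple of $u_k$ gives
$$\delta_k\le C_2\big(E_n+(\delta_kd_{k+1})^\theta\big). \tag{23}$$

Let $v_k=\log(1/d_k)$. We claim that $v_k\le A\mu^k$ for all $k\le N+1$, provided $A$ is a large constant and $n$ is large in terms of $A$. The claim holds for $k\le s-1$, where $v_k=0$.

Suppose that it holds up to $k\le N$. Since $\mu<\lambda$, we have $\delta_k\ge\exp(-sA\mu^{n+s})\ge2C_2E_n$. By (23), $\delta_k\le2C_2(\delta_kd_{k+1})^\theta$. Therefore
$$v_{k+1}\le\frac{1-\theta}{\theta}(v_k+\dots+v_{k-s+2})+C\le\frac{1-\theta}{\theta}\gamma(\mu)A\mu^{k+1}+C\le A\mu^{k+1},$$
where the last inequality holds for large $A$ by (22). This proves the claim, which contradicts $d_{N+1}=0$.

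Now consider $F_\infty$, and suppose that $\lambda\theta>1$. Choose $\mu\in(1,\lambda)$ with $\mu\theta>1$. Order all $n$ points by nonincreasing distance $d_i$ from $\alpha$, and put $d_{n+1}=0$. For $0\le k\le n$, let
$$u_k(t)=\tanh(t-\alpha)\prod_{i\le k}\tanh(t-t_i).$$
Put $\delta_k=\prod_{i\le k}\tanh d_i$, with $\delta_0=1$. Since $|\tanh|\le1$ on the strip, $\|u_k\|\le1$. Also $|u_k'(\alpha)|=\delta_k$. Since $\tanh 2d\le2\tanh d$, we have $|u_k|\le2^k\delta_{k+1}$ at every evaluation point. By (21),
$$\delta_k\le C_2\big(E_n+(2^k\delta_{k+1})^\theta\big).$$
As long as $\delta_k\ge2C_2E_n$, it follows that
$$\log(1/\delta_{k+1})\le\theta^{-1}\log(1/\delta_k)+k+C.$$
The same induction gives $\log(1/\delta_k)\le A\mu^k$ for $k\le n+1$. This contradicts $\delta_{n+1}=0$. $\square$

**Theorem 4**

*If a randomized scheme has order $\lambda$ and accuracy $\theta$ on $F_s$, then $\theta\le\theta_R$.*

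*Proof.* Suppose that $\theta>\theta_R$. Choose $\mu\in(1,\lambda)$ with $\theta(s-1+\mu)>s-1$. Then choose $\eta>0$ with $(1-2\eta)\log\lambda>\log\mu$, and apply Lemma 7. For $0<\rho<1$, let
$$u(t)=c\,\rho^{s-1}(t-\alpha)\,\chi\Big(\frac{t-\alpha}{\rho}\Big),\qquad \epsilon=c\,\rho^{s-1+\mu}, \tag{24}$$
where the constant $c>0$ ensures $\|u\|\le\tau$. Then $u'(\alpha)=c\rho^{s-1}$, and $|u|\le\epsilon$ outside the shell $\rho^\mu<|t-\alpha|<\rho$.

By the choice of $\mu$, there are constants $\rho_0<1$ and $C$ such that (21) is false whenever $\rho\le\rho_0$ and $\rho^{s-1}\ge CE_n$. For such $\rho$, if the first $n$ points of the run on $f$ miss the shell, then one of the two runs violates (2). The run on $f$ therefore visits the shell with probability at least $1-2\eta$.

The shells with $\rho=\rho_0^{\mu^i}$, $i=0,1,\dots$, are disjoint. At least $n\log\lambda/\log\mu-C$ of them satisfy the conditions on $\rho$. Taking the expected number of shells visited gives
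$$n\ge(1-2\eta)\Big(\frac{n\log\lambda}{\log\mu}-C\Big),$$
which is false for large $n$. $\square$

By Cauchy's estimates, $F_\infty$ is contained in every $F_s$, with a larger value of $M$. Letting $s\to\infty$ in Theorems 1 and 2, and using Theorem 3, we obtain the following.

**Corollary**

*Let $1<\lambda<(1+\sqrt5)/2$. On $F_\infty$, the supremum of the accuracies of schemes of order $\lambda$ is $1/\lambda$ for deterministic schemes and $1$ for randomized schemes.*

## 6. CONCLUDING REMARKS

The loss of accuracy disappears if $\epsilon$ is supplied. For $1<\lambda<\lambda_s$, run Algorithm 1 until a rejection occurs or an iteration with $h_j\le\epsilon$ is accepted. By (9) and (10), the estimate $z$ then has error $O(\epsilon^{\theta_D})$, which is at most $\epsilon^{1/s}$ for small $\epsilon$. By Lemma 2, $s$ further evaluations produce $Y(z,\epsilon^{1/s})$, whose error is $O(\epsilon^{1-1/s})$. Before that time, $\epsilon<h_{j-1}$ for the last accepted $j$, so (9) bounds the error by $Ch_{j-1}^{1/2}$, and the order is preserved.

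The exponent $1-1/s$ cannot be improved uniformly over $F_s$. Indeed, the function $u$ in (24), with $\rho=\epsilon^{1/s}$, changes values by $O(\epsilon)$ and moves the minimizer by at least a constant times $\epsilon^{1-1/s}$. Theorem 4 shows that a scheme that is not told $\epsilon$ cannot attain this exponent at any order $\lambda>1$. Table 1 lists the exponents at the speed of the scheme in Ref. [1].

**Table 1. Supremum of the accuracy exponents at order $\sqrt2$ per evaluation**

| Class | Deterministic, $\epsilon$ unknown | Randomized, $\epsilon$ unknown | $\epsilon$ known |
|---|---|---|---|
| $F_4$ | $(2\sqrt2-1)/3\approx0.609$ | $3/(3+\sqrt2)\approx0.680$ | $3/4$ |
| $F_\infty$ | $1/\sqrt2\approx0.707$ | $1$ | $1$ |

A known bound on a higher derivative is essential for passing $\sqrt\epsilon$. Suppose that the bound on $f^{(s)}$ is dropped from the class. Take $f=(1+M)t^2/4$ and $\tilde f=f+c\rho\,t\,\chi(t/\rho)$, with $c$ small. Then $\tilde f$ itself belongs to the enlarged class, so a deterministic scheme must converge to its minimizer. That point is at distance at least $c\rho/M$ from the minimizer of $f$, while $\epsilon\le c\rho^2$. Hence $\theta\le1/2$. This is an instance of Bakushinskii's objection [13] to rules that ignore the noise level, and it identifies a setting in which the barrier $\sqrt\epsilon$ of Ref. [1] is a theorem.

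We have not decided whether the value $\theta_R$ itself is attained, and our schemes do not cover $\lambda=\lambda_s$. The constants have not been optimized, and the schemes are intended to establish the exponents rather than to serve as software.

## REFERENCES

1. N. Ghosh and W. W. Hager, A derivative-free bracketing scheme for univariate minimization. *Computers Math. Applic.* **20**(2), 23–34 (1990).
2. R. P. Brent, *Algorithms for Minimization without Derivatives*. Prentice-Hall, Englewood Cliffs, N.J. (1973).
3. A. Tamir, Rates of convergence of a one-dimensional search based on interpolating polynomials. *J. Optimiz. Theory Applic.* **27**, 187–203 (1979).
4. R. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding. *Numer. Math.* **20**, 327–341 (1973).
5. H.-J. M. Shi, Y. Xie, M. Q. Xuan and J. Nocedal, Adaptive finite-difference interval estimation for noisy derivative-free optimization. *SIAM J. Sci. Comput.* **44**, A2302–A2321 (2022).
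6. O. V. Lepski, On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Applic.* **35**, 454–466 (1990).
7. S. Lu and S. V. Pereverzev, Numerical differentiation from a viewpoint of regularization theory. *Math. Comp.* **75**, 1853–1870 (2006).
8. J. J. Moré and S. M. Wild, Estimating computational noise. *SIAM J. Sci. Comput.* **33**, 1292–1314 (2011).
9. T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov, Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517 (2026).
10. A. Córdoba, The Kakeya maximal function and the spherical summation multipliers. *Am. J. Math.* **99**, 1–22 (1977).
11. R. Rubinfeld and M. Sudan, Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.* **25**, 252–271 (1996).
12. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, New York (1995).
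13. A. B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.* **24**(4), 181–182 (1984).
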